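# Randomized Exploration with General Value Function Approximation: A Short Proof without Uniform Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main regret bound of Ishfaq et al. (2021) for LSVI-PHE, an algorithm that explores by taking the maximum of $M$ perturbed least-squares estimates. The original analysis shows that this maximum is optimistic at all state-action pairs simultaneously. We need only an expectation at one fixed pair, averaged along the optimal policy. The proof consists of three elementary lemmas and one martingale bound. It shows that $M=O(\log K)$ estimates suffice for $K$ episodes, with arbitrary state and action spaces. The same argument gives $\tilde O(\sqrt{d^3H^3T})$ regret in linear MDPs.

## 1 Introduction

A reinforcement learning agent must try actions whose values it does not yet know. Two common ways to make it do so are to add a confidence bonus to its estimates and to randomize them. LSVI-PHE (Ishfaq et al., 2021) uses the second to imitate the first: it fits $M$ randomly perturbed regressions and acts greedily on their maximum. The main theorem of that paper, Theorem 4.6, bounds the regret for a general function class $\mathcal F$ by

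$$\tilde O\Big(\sqrt{\dim_{\mathcal E}(\mathcal F,1/T)\,\beta HT}\Big),\qquad \beta=\tilde O\big((H+\sigma)^2\log\mathcal N(\mathcal F,1/T)\big). \tag{1}$$

Its proof is built around the inequality $Q_h^k\ge Q_h^*$ on all of $\mathcal S\times\mathcal A$. This requires a union bound over states and actions, followed by a backward induction. Linear MDPs receive a second, separate analysis, in which a net of an ellipsoid replaces $\mathcal S\times\mathcal A$.

In this work we remove that step. Underestimation contributes to the regret only along a trajectory of the optimal policy, and the law of that trajectory does not depend on the current perturbations. It therefore suffices that all $M$ estimates underestimate at a *fixed* point with probability at most $(1-v)^M$, where $v$ is the chance that one estimate is optimistic. We use no union bound over states, actions or directions, no induction for optimism, and no conditioning on truncated noise. One regret argument serves both the general and the linear class.

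The proof also repairs two steps of the original analysis, concerning the cover of the value functions and the noise in the regularizer (Remark 4.6). Appendix A contains the whole proof of the main theorem.

The original paper states its secondary, linear theorem with a larger $M$ than we need. We obtain its rate with $M=\lceil3\log K\rceil$. We also obtain it with the original $M$, except when $K$ is exponential in $d$, where we must increase $M$ to $\lceil3\log K\rceil$ (Remark 4.8).

## 2 Preliminaries

We consider an episodic MDP $(\mathcal S,\mathcal A,H,\mathbb P,r)$ with deterministic rewards in $[0,1]$, played for $K\ge2$ episodes. We write $T=KH$, $x=(s,a)$ and $\mathcal T_hV=r_h+\mathbb P_hV$. In episode $k$ the agent receives an initial state $s_1^k$, which may depend arbitrarily on earlier episodes. It then computes a policy $\pi^k$ and follows it, visiting $x_h^k=(s_h^k,a_h^k)$. If $V^\pi$ is the value of $\pi$ and $V^*$ is that of an optimal policy $\pi^*$, then

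$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

**Additional notations.** The history $\mathcal H_k$ consists of $s_1^k$ and all randomness of earlier episodes. The covering number $\mathcal N(\cdot,\varepsilon)$ refers to the supremum norm. The letter $C$ denotes constants that depend at most on the constant $c$ in Assumption 4. As in the original paper, minimizers and greedy actions are taken to exist and be measurable. We use the standard fact that $z\sim N(0,I_n)$ satisfies

$$\Pr\big(\|z\|>\sqrt n+\sqrt{2t}\big)\le e^{-t}. \tag{2}$$

## 3 Algorithm: LSVI-PHE

Let $\mathcal F$ be a class of real functions on $\mathcal S\times\mathcal A$. The regularizer is $R(f)=\|p(f)\|^2$, where $p=(p_1,\dots,p_D)$ is a vector of functionals. Its weight is $\lambda=1$, as in the original analysis.

**Definition 3.1 (Perturbed least squares).** Fix $(k,h)$ and vectors $z\in\mathbb R^{k-1}$, $z'\in\mathbb R^D$. For a value function $V$ and a noise level $\sigma'\ge0$, let $f_{V,\sigma'}$ minimize over $f\in\mathcal F$

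$$\sum_{\tau<k}\big(f(x_h^\tau)-r_h(x_h^\tau)-V(s_{h+1}^\tau)-\sigma'z_\tau\big)^2+\|p(f)+\sigma'z'\|^2.$$

After receiving $s_1^k$, the algorithm sets $V_{H+1}^k=0$ and does the following for $h=H,\dots,1$.

1. For each $m\in[M]$, draw fresh standard Gaussian vectors $z,z'$. Set $\tilde f_h^{k,m}=f_{V,\sigma'}$ with $V=V_{h+1}^k$ and $\sigma'=\sigma_{h,k}$.
2. Let $Q_h^k$ be $\max_m\tilde f_h^{k,m}$ clipped to $[0,H-h+1]$, and let $V_h^k(s)=\max_aQ_h^k(s,a)$.

The policy $\pi^k$ is greedy for $Q^k$. The level $\sigma_{h,k}$ is chosen before the noise of step $(k,h)$ is drawn, and $\sigma=\max_{h,k}\sigma_{h,k}$.

For the analysis, let $\hat f_h^k$ be the solution with $V=V_{h+1}^k$ and no noise, and put

$$g_h^k=\mathcal T_hV_{h+1}^k,\qquad \rho_h^k(f,g)=\sum_{\tau<k}(f-g)^2(x_h^\tau)+R(f-g).$$

## 4 Theoretical Analysis

**Definition 4.1 (Eluder dimension; Russo and Van Roy, 2013).** A point $x$ is $\varepsilon$-independent of $x_1,\dots,x_n$ if some $f,g\in\mathcal F$ satisfy $\sum_i(f-g)^2(x_i)\le\varepsilon^2$ and $(f-g)(x)>\varepsilon$. The dimension $\dim_{\mathcal E}(\mathcal F,\varepsilon)$ is the greatest length of a sequence in which, for one $\varepsilon'\ge\varepsilon$, every point after the first is $\varepsilon'$-independent of its predecessors.

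### 4.1 Assumptions for General Function Approximation

Fix $\delta\in(0,1]$ and $M\ge1$. For a sufficiently large $C$, set

$$N=\mathcal N(\mathcal F,1/T),\qquad \iota=\log\frac{4NTM}{\delta},$$

$$\beta_0=C(H^2M\iota+B),\qquad \beta=\beta_0+C\sigma^2(\iota+D).$$

We state the five assumptions of Ishfaq et al. (2021) in the form in which we use them.

**Assumption 1.** $\mathcal T_hV\in\mathcal F$ for every $h$ and every $V:\mathcal S\to[0,H-h]$. We call these functions *backups*.

**Assumption 2.** $N$ is finite.

**Assumption 3 (Anti-concentration).** Let $\mathcal F_h^k=\{f\in\mathcal F:\rho_h^k(\hat f_h^k,f)\le\beta_0\}$. There is a constant $v\in(0,1)$ such that, for each fixed $x$ and conditionally on everything preceding the noise of step $(k,h)$,

$$\Pr\Big(\tilde f_h^{k,m}(x)\ge\sup_{f\in\mathcal F_h^k}f(x)\Big)\ge v.$$

The original assumption supplies, for any radius, a noise level at which $\tilde f(x)$ exceeds $\hat f(x)$ by the full width of the confidence set with probability at least $v$. Choosing that level for the radius $\beta_0$ gives Assumption 3.

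**Assumption 4 (Regularization).** $R$ is even, and for some $c>0$ we have $cR(f-g)\le R(f)+R(g)$ on $\mathcal F$. Every backup $g$ has $R(g)\le B$.

**Assumption 5.** Let $\mathcal F'$ consist of the backups and all $f\in\mathcal F$ with $R(f-g)\le\beta$ for some backup $g$. Then $d_E=\dim_{\mathcal E}(\mathcal F',1/T)$ is finite.

Note that $d_E\le\dim_{\mathcal E}(\mathcal F,1/T)$.

### 4.2 Regret bound for General Function Approximation

Our first lemma treats the perturbed and unperturbed regressions together.

**Lemma 4.2 (Concentration).** Fix $(k,h)$, $\delta'\in(0,1)$ and a nonrandom class $\mathcal V$ of functions $\mathcal S\to[0,H-h]$. Let $z,z'$ be standard Gaussian and independent of the first $k-1$ episodes. Put $\ell=\log(4N^2/\delta')$ and $\ell'=\ell+\log\mathcal N(\mathcal V,1/T)$. Under Assumptions 1, 2 and 4, with probability at least $1-\delta'$, for all $V\in\mathcal V$ and all $\sigma'\ge0$,

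$$\rho_h^k(f_{V,\sigma'},\mathcal T_hV)\le C\big(H^2\ell'+B+\sigma'^2(\ell+D)\big).$$

The next lemma is all the optimism we need.

**Lemma 4.3 (Optimism at one point).** Let $u_h^k=\mathbf 1\{g_h^k\in\mathcal F_h^k\}\,(g_h^k-Q_h^k)^+$. Under Assumption 3, for each fixed $x$,

$$\mathbb E[u_h^k(x)\mid\mathcal H_k]\le H(1-v)^M.$$

The last lemma is deterministic.

**Lemma 4.4 (Counting).** Let $\beta\ge H^2$. Suppose that points $x_k$ and functions $f_k,g_k\in\mathcal F'$ satisfy $\sum_{\tau<k}(f_k-g_k)^2(x_\tau)\le\beta$ for all $k\le K$. Then

$$\sum_{k\le K}\min\{H,(f_k-g_k)^+(x_k)\}\le3\sqrt{d_E\beta K}.$$

**Theorem 4.5 (Main theorem).** Under Assumptions 1–5, for any $M\ge1$, with probability at least $1-\delta$,

$$\mathrm{Regret}(K)\le7\sqrt{d_E\beta HT}+HT(1-v)^M.$$

In particular, $\mathrm{Regret}(K)\le8\sqrt{d_E\beta HT}$ whenever $(1-v)^M\le K^{-1/2}$.

The smallest such $M$ is $O(\log K)$. With the constants $B,D,c,v$ suppressed, as they are in the original statement, this is (1). The original choice $M=\log(T|\mathcal S||\mathcal A|/\delta)/\log(1/(1-v))$ is also covered, with $M$ among the logarithmic factors.

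**Remark 4.6.** Our explicit $\beta$ differs in two places from that of Theorem A.10 of Ishfaq et al. (2021).

First, their Lemmas A.5 and C.9 cover a maximum of $M$ functions by a cover for a single function. Covering all $M$ functions produces the factor $M$ in $\beta_0$, which is logarithmic here.

Second, we have $\sigma^2D$ where they have $\sigma\sqrt{BD}$. Their Lemma A.4 drops the inner product of the noise with $p(f)$. Appendix A.4 shows that $\sigma^2D$ is needed under Assumptions 1–5.

### 4.3 Regret bound for linear function class

In a linear MDP (Jin et al., 2020), $r_h=\phi^\top w_h$ and $\mathbb P_h(\cdot\mid x)=\phi(x)^\top\mu_h(\cdot)$ for known features $\phi(x)\in\mathbb R^d$. The normalization is $\|\phi\|\le1$, $\|w_h\|\le\sqrt d$ and $\|\int V\,d\mu_h\|\le\sqrt d\,\|V\|_\infty$. The algorithm uses the functions $f_\theta=\phi^\top\theta$, with $p(f_\theta)=\theta$ and a constant noise level $\sigma$. Let $\Phi$ be the standard Gaussian distribution function.

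**Theorem 4.7.** Let $M\ge1$ and $\iota_d=\log(4dTM/\delta)$. Set $\sigma^2=C_1H^2d\,\iota_d\min\{M,\iota_d^{26}\}$ for a sufficiently large absolute constant $C_1$. In a linear MDP, with probability at least $1-\delta$,

$$\mathrm{Regret}(K)\le C\sigma d\,\iota_d\sqrt{HT}+HT\,\Phi(1)^M.$$

Thus $\sigma=\tilde O(H\sqrt d)$, and the regret is $\tilde O(d^{3/2}H^{3/2}\sqrt T)$ whenever $\Phi(1)^M\le K^{-1/2}$. This holds for every $M\ge3\log K$.

**Remark 4.8.** For $M=\lceil3\log K\rceil$, the theorem needs only the short verification in Appendix B.

The original linear theorem takes $M_0=d\log(\delta/9)/\log\Phi(1)$. For this choice, correcting the cover directly would cost a factor $\sqrt d$ in the regret. Appendix C removes that loss. It is less elementary and is used for nothing else.

We therefore recover the original linear statement when $K\le(9/\delta)^{2d}$. For larger $K$ we prove it with $M=\max\{M_0,3\log K\}$, rounded up, and we do not prove it for $M_0$ itself. The original argument does not settle that case either: its Lemma C.16 uses the failure probability for one $(k,h)$ as that for all of them.

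## 5 Related Works

**RL with Function Approximation.** Lemmas 4.2 and 4.4 are versions of the least-squares and counting arguments of Russo and Van Roy (2013), which Wang et al. (2020) adapted to value iteration. The telescoping inequality (5) is the standard decomposition of Cai et al. (2020) and Shani et al. (2020). Ishfaq et al. (2021) also use it in their linear analysis, but control its comparator term by uniform optimism. That optimism is needed only at the initial state is familiar from Zanette et al. (2020) and Uehara et al. (2022). The cost of covering a maximum of several functions is accounted for in, for example, He et al. (2023).

**Thompson Sampling and Ensembles.** LSVI-PHE descends from randomized least-squares value iteration (Osband et al., 2016; Russo, 2019). The closest idea to ours is in Cassel et al. (2024), who obtain optimism from a logarithmic ensemble under aggregate feedback. Their value-based algorithm runs separate value iterations, maximizes at the initial state, and keeps explicit bonuses for the dynamics. Our contribution is the averaging argument for the unchanged LSVI-PHE algorithm. We know of no earlier proof of (1) that avoids uniform optimism.

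**Polynomial Extrapolation.** Appendix C borrows the method of Chen et al. (2024), which controls a polynomial in $1/n$ through Markov's inequality for derivatives. Its sampling estimate is in the spirit of Klartag and Regev (2011), and its expansion of the bias in $1/n$ is the one behind the jackknife.

## 6 Conclusion

The regret of LSVI-PHE is bounded by its overestimation along its own trajectories plus its underestimation along optimal ones. The eluder dimension controls the first, and an expectation at a single point controls the second. This gives the original bound with an ensemble whose size does not depend on the state and action spaces.

## A LSVI-PHE with General Function Approximation

### A.1 Concentration

*Proof of Lemma 4.2.* In norms and inner products, identify a function with its values at $(x_h^\tau)_{\tau<k}$. Let

$$\eta_V=\big(V(s_{h+1}^\tau)-\mathbb P_hV(x_h^\tau)\big)_{\tau<k}.$$

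Take a minimal $1/T$-cover $\mathcal W$ of $\mathcal V$, clipped to $[0,H]$. Let $\mathcal U$ be the set of differences of elements of a minimal $1/T$-cover of $\mathcal F$, so that $|\mathcal U|\le N^2$.

For fixed $W\in\mathcal W$ and $u\in\mathcal U$, Hoeffding's lemma applied successively in $\tau$ gives

$$\mathbb E\exp\big(H^{-2}(\langle\eta_W,u\rangle-\|u\|^2/8)\big)\le1.$$

By Markov's inequality, Gaussian tails and a union bound, with probability at least $1-\delta'$ the following hold for all $W$ and $u$:

$$\langle\eta_W,u\rangle\le\tfrac18\|u\|^2+H^2\ell',\qquad\langle z,u\rangle\le\sqrt{2\ell}\,\|u\|,$$

$$\|z\|\le\sqrt K+\sqrt{2\ell},\qquad\|z'\|\le\sqrt D+\sqrt{2\ell}.$$

On this event fix $V$ and $\sigma'$. Write $f=f_{V,\sigma'}$, $g=\mathcal T_hV$, $\Delta=f-g$ and $\omega=\eta_V+\sigma'z$. The regression targets are $g+\omega$. Comparing the objective at $f$ and at $g\in\mathcal F$ gives

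$$\|\Delta\|^2+\|p(f)+\sigma'z'\|^2\le2\langle\omega,\Delta\rangle+2B+2\sigma'^2\|z'\|^2. \tag{3}$$

Choose $u$ and $W$ so that $\|\Delta-u\|$ and $\|\eta_V-\eta_W\|$ are at most $2\sqrt K/T\le2/\sqrt K$. Then

$$\begin{aligned}
\langle\omega,\Delta\rangle&=\langle\eta_W,u\rangle+\langle\sigma'z+\eta_V-\eta_W,u\rangle+\langle\omega,\Delta-u\rangle\\
&\le\tfrac18\|u\|^2+H^2\ell'+(\sigma'\sqrt{2\ell}+2)\|u\|+2H+2\sigma'(1+\sqrt{2\ell})\\
&\le\tfrac16\|u\|^2+C(H^2\ell'+\sigma'^2\ell).
\end{aligned}$$

Substitute this into (3) and use $\|u\|^2\le2\|\Delta\|^2+8$. Both terms on the left of (3) then obey the claimed bound. So does $R(\Delta)$, because

$$cR(\Delta)\le R(f)+B\le2\|p(f)+\sigma'z'\|^2+2\sigma'^2\|z'\|^2+B.\qquad\square$$

### A.2 Optimism

*Proof of Lemma 4.3.* Condition on everything preceding the noise of step $(k,h)$. This fixes $g_h^k$ and $\mathcal F_h^k$, and makes the $M$ estimates independent. If $g_h^k\in\mathcal F_h^k$, each estimate is at least $g_h^k(x)$ at $x$ with probability at least $v$. One success gives $Q_h^k(x)\ge g_h^k(x)$, since $g_h^k\le H-h+1$. Finally, $u_h^k\le H$. $\square$

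### A.3 Regret Bound

*Proof of Lemma 4.4.* Let $n(\varepsilon)$ be the number of summands exceeding $\varepsilon$, and fix $\varepsilon\in[1/T,H]$. Distribute the corresponding indices, in increasing order, among $\lceil\beta/\varepsilon^2\rceil$ initially empty lists. Append $k$ to a list over which the sum of $(f_k-g_k)^2(x_\tau)$ is at most $\varepsilon^2$. Such a list exists because the total is at most $\beta$.

Each point of a list is $\varepsilon$-independent of its predecessors, so each list has length at most $d_E$. Hence $n(\varepsilon)\le2d_E\beta/\varepsilon^2$. With $\varepsilon_0=\sqrt{d_E\beta/K}\ge1/T$, the sum equals

$$\int_0^\infty n(\varepsilon)\,d\varepsilon\le K\varepsilon_0+\frac{2d_E\beta}{\varepsilon_0}=3\sqrt{d_E\beta K}.\qquad\square$$

*Proof of Theorem 4.5.*

**Step 1: accuracy.** The function $V_{h+1}^k$ belongs to the class $\mathcal V$ of functions $\max_m\sup_af_m(\cdot,a)$, clipped to $[0,H-h]$, with $f_1,\dots,f_M\in\mathcal F$. Covering each $f_m$ gives $\mathcal N(\mathcal V,1/T)\le N^M$. Apply Lemma 4.2 to each $(k,h,m)$ with $\delta'=\delta/(2TM)$. With probability at least $1-\delta/2$,

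$$\rho_h^k(\hat f_h^k,g_h^k)\le\beta_0\quad\text{and}\quad\rho_h^k(\tilde f_h^{k,m},g_h^k)\le\beta\qquad\text{for all }k,h,m. \tag{4}$$

**Step 2: regret.** Put $e_h^k=Q_h^k-g_h^k\in[-H,H]$. Let $\mathbb E_\pi$ average over a trajectory of $\pi$ from $s_1^k$, with the estimates held fixed. Since $Q_h^k(s,a)\le V_h^k(s)$, telescoping gives

$$\mathbb E_\pi\sum_he_h^k(x_h)=\mathbb E_\pi\sum_h\big[Q_h^k(x_h)-r_h(x_h)-V_{h+1}^k(s_{h+1})\big]\le(V_1^k-V_1^\pi)(s_1^k),$$

with equality for $\pi=\pi^k$. Therefore

$$(V_1^*-V_1^{\pi^k})(s_1^k)\le\mathbb E_{\pi^k}\sum_he_h^k(x_h)-\mathbb E_{\pi^*}\sum_he_h^k(x_h). \tag{5}$$

On (4) we have $g_h^k\in\mathcal F_h^k$, so $-e_h^k\le u_h^k$. Thus

$$\mathrm{Regret}(K)\le\sum_{k,h}e_h^k(x_h^k)+\sum_kX_k, \tag{6}$$

where

$$X_k=\Big(\mathbb E_{\pi^k}\sum_he_h^k(x_h)-\sum_he_h^k(x_h^k)\Big)+\mathbb E_{\pi^*}\sum_hu_h^k(x_h).$$

For each $h$, apply Lemma 4.4 with $x_k=x_h^k$ and $g_k=g_h^k$, taking $f_k$ to be the estimate $\tilde f_h^{k,m}$ that is largest at $x_h^k$. Since $g_k\ge0$, we have $e_h^k(x_k)\le\min\{H,(f_k-g_k)^+(x_k)\}$. On (4), the first sum in (6) is therefore at most $3\sqrt{d_E\beta HT}$.

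The bracket in $X_k$ has mean zero given $\mathcal H_k$. The law of the trajectory of $\pi^*$ is determined by $\mathcal H_k$, so Fubini's theorem and Lemma 4.3 give

$$\mathbb E[X_k\mid\mathcal H_k]\le H^2(1-v)^M.$$

Also, $X_k$ is $\mathcal H_{k+1}$-measurable and lies in $[-2H^2,3H^2]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$\sum_kX_k\le HT(1-v)^M+5H^2\sqrt{K\log(2/\delta)/2}.$$

The last term is at most $4\sqrt{d_E\beta HT}$, since $d_E\ge1$ and $\beta\ge H^2\log(4/\delta)$. A union bound with (4) finishes the proof. $\square$

### A.4 Necessity of the term $\sigma^2D$

Take $H=1$, one state, two actions with rewards $r=(1/2,0)$, and $\sigma=1$. Let $D=10K$ and $M=O(\log K)$, with $\delta$ fixed. The class $\mathcal F$ consists of $r$ and $2^D$ functions $(1/2,t)$ with $t\in[1-1/K,1]$. Let $p(f)=0$ if $f(a_2)=0$, and let $p(f)\in\{\pm1/2\}^D$ otherwise, with a different value for each of these $2^D$ functions.

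Then $B=0$, $c=1$, $N\le2$ and $d_E\le2$. For large $K$ we have $\beta_0<D/4$, so $\mathcal F_1^k=\{r\}$. Assumption 3 holds because every $f\in\mathcal F$ satisfies $f\ge r$.

The best objective value among the functions $(1/2,t)$, minus the value at $r$, is at most

$$K+2\|z\|_1+D/4-\|z'\|_1.$$

This is negative with probability $1-e^{-\Omega(K)}$. With probability tending to one, the agent therefore always plays $a_2$ and has regret $K/2$, which is of order $\sqrt{\sigma^2DK}$. A bound with $\sigma\sqrt{BD}$ in place of $\sigma^2D$ would give $\tilde O(\sqrt K)$.

## B LSVI-PHE with linear function approximation

*Proof of Theorem 4.7.* We identify $f_\theta$ with $\theta$. Fix $(k,h)$ and let $\Lambda=I+\sum_{\tau<k}\phi(x_h^\tau)\phi(x_h^\tau)^\top$, so that $\rho_h^k(\theta,\theta')=\|\theta-\theta'\|_\Lambda^2$. The normal equations give

$$\tilde\theta-\hat\theta=\sigma\Lambda^{-1}\Big(\sum_{\tau<k}z_\tau\phi(x_h^\tau)-z'\Big)\sim N(0,\sigma^2\Lambda^{-1}).$$

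We use the radius $\beta_0=\sigma^2$. The supremum of $f(x)$ over $\mathcal F_h^k$ is then $\phi(x)^\top\hat\theta+\sigma\|\phi(x)\|_{\Lambda^{-1}}$, so Assumption 3 holds with $1-v=\Phi(1)$. By (2), with probability at least $1-\delta/4$,

$$\|\tilde\theta-\hat\theta\|_\Lambda\le\sigma(\sqrt d+\sqrt{2\iota_d})\qquad\text{for all }k,h,m. \tag{7}$$

For $V:\mathcal S\to[0,H-h]$, let $\theta_V=w_h+\int V\,d\mu_h$ be the parameter of its backup, and let $\hat\theta_V$ be the unperturbed estimate. Then $\|\theta_V\|\le H\sqrt d$ and $\|\hat\theta_V\|\le T$. We may therefore apply Lemma 4.2 with $\sigma'=0$, $B=H^2d$, $c=1/2$, and the ball of radius $T\sqrt d$ as the function class. For any nonrandom $\mathcal V$, with probability at least $1-\delta'$,

$$\sup_{V\in\mathcal V}\|\hat\theta_V-\theta_V\|_\Lambda^2\le CH^2\big(d\iota_d+\log(1/\delta')+\log\mathcal N(\mathcal V,1/T)\big). \tag{8}$$

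Put $\kappa=\iota_d+\log(1+\sigma)$. On (7), every $\tilde\theta$ has norm at most $e^{C\kappa}$. Hence $V=V_{h+1}^k$ lies in a nonrandom class with log covering number at most $CMd\kappa$. Outside a further event of probability $\delta/4$, for all $(k,h)$,

$$\|\hat\theta_V-\theta_V\|_\Lambda^2\le CH^2d\kappa\min\{M,\kappa^{26}\}. \tag{9}$$

If $M\le\kappa^{26}$, which includes $M=\lceil3\log K\rceil$, this is (8) with $\delta'=\delta/(4T)$. Otherwise it follows from Proposition C.1.

Since $\kappa\le(3+\log C_1)\iota_d$, the right side of (9) is at most $\sigma^2$ when $C_1$ is large. Together, (7) and (9) give (4) with $\beta_0=\sigma^2$ and $\beta=C\sigma^2d\iota_d$.

Linear functions with $\|\phi\|\le1$ and $\|\theta\|\le S$ have eluder dimension at most $Cd\log(2+S/\varepsilon)$ at scale $\varepsilon$ (Russo and Van Roy, 2013). Taking $S=H\sqrt d+\sqrt\beta$ gives $d_E\le Cd\iota_d$. Step 2 of the proof of Theorem 4.5 now applies unchanged. $\square$

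## C Larger ensembles in linear MDPs

This appendix serves only to accommodate the original choice of $M$. We keep the notation of Appendix B.

**Proposition C.1.** For any $M\ge1$, $\sigma>0$ and fixed $(k,h)$, with probability at least $1-\delta/(4T)$, the function $V=V_{h+1}^k$ satisfies $\|\hat\theta_V-\theta_V\|_\Lambda^2\le CH^2d\kappa^{27}$.

We use two published inequalities.

- **Gaussian Hölder inequality** (Chen, Dafnis and Paouris, 2015, Theorem 1(i), applied to indicators). Let $Y_1,\dots,Y_L$ be jointly Gaussian, each with law $N(0,\Sigma)$. If their joint covariance is at most $t\,I_L\otimes\Sigma$, then $\Pr(Y_1,\dots,Y_L\in A)\le\Pr(Y_1\in A)^{L/t}$ for every Borel set $A$.
- **Markov's inequality for polynomials.** A polynomial $P$ of degree at most $L$ satisfies $\sup_I|P'|\le2L^2|I|^{-1}\sup_I|P|$ on every bounded interval $I$.

*Proof.* For $h=H$ we have $V=0$, and (8) suffices. Let $h<H$, and let $\mathcal G$ contain everything preceding the noise of step $(k,h+1)$. Given $\mathcal G$, the $M$ parameters at that step are independent with a common law $N(\bar\theta,\Sigma)$, where $\|\bar\theta\|\le T$ and $\Sigma\preceq\sigma^2I$. Call this ensemble $\Theta^\infty$.

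For any ensemble $\Theta=(\theta_1,\dots,\theta_M)$, let $V$ be $\max_j\sup_a\phi(\cdot,a)^\top\theta_j$ clipped to $[0,H-h]$, and put $J(\Theta)=\|\hat\theta_V-\theta_V\|_\Lambda^2$. We bound a moment of $J$ for ensembles with few parameters and then extrapolate to $\Theta^\infty$.

**Step 1: reduction to indicators.** Let $\chi_A(\Theta)$ indicate that no $\theta_j$ lies in $A$. With $A(s,t)=\{\theta:\sup_a\phi(s,a)^\top\theta>t\}$, we have

$$V(s)=\int_0^{H-h}\big(1-\chi_{A(s,t)}(\Theta)\big)\,dt,$$

$$\Lambda^{1/2}(\hat\theta_V-\theta_V)=\Lambda^{-1/2}\Big(\sum_{\tau<k}\phi(x_h^\tau)V(s_{h+1}^\tau)-w_h-\Lambda\int V\,d\mu_h\Big).$$

Since $1=\chi_\emptyset$, each coordinate of this vector is a signed mixture of the functions $\chi_A$, with total variation at most $e^{C\kappa}$. Products of such mixtures are again such mixtures, because $\chi_A\chi_{A'}=\chi_{A\cup A'}$.

Set $\alpha=\lceil\kappa\rceil$ and $L=\lceil C_2\kappa^2\rceil$. For a large absolute constant $C_2$, we have $L\ge\max\{200,\log M\}$ and

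$$J(\Theta)^\alpha=\int\chi_{A_\xi}(\Theta)\,\nu(d\xi),\qquad\|\nu\|_{\mathrm{TV}}\le e^L. \tag{10}$$

The signed measure $\nu$ is determined by $\mathcal G$ and does not depend on $\Theta$. In particular, $J^\alpha\le e^L$ always.

**Step 2: ensembles with few parameters.** Given $\mathcal G$, let $Z_1,Z_2,\dots$ be independent $d\times L^7$ matrices with independent $N(0,\Sigma)$ columns. Independently of everything else, draw $i_j$ uniformly from $[n]$ and $u_j$ uniformly from $\{\pm L^{-7/2}\}^{L^7}$, for $j\le M$. Define

$$\Theta^n=(\bar\theta+Z_{i_j}u_j)_{j\le M}.$$

Let $n\le L^6$ and condition on $(i_j,u_j)_j$. Then $V$ is a $2$-Lipschitz function, in supremum norm, of $(\bar\theta,Z_1,\dots,Z_n)$. This vector has at most $2dL^{13}$ coordinates. By (2), its norm is at most $e^{C\kappa}$ except with probability $e^{-L}$.

Applying (8) with $\delta'=e^{-L}$ gives $J(\Theta^n)\le b$ except with probability $2e^{-L}$, where $b=CH^2d\kappa^{27}\ge1$. Hence

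$$\mathbb EJ(\Theta^n)^\alpha\le b^\alpha+2\qquad(n\le L^6). \tag{11}$$

**Step 3: polynomial dependence on $1/n$.** In this step we condition on $\mathcal G$. We claim that each Borel set $A$ has a polynomial $P_A$ of degree at most $L$ such that

$$|\mathbb E\chi_A(\Theta^n)-P_A(1/n)|\le2e^{-L}\qquad(L^3\le n\le\infty). \tag{12}$$

Let $q$ be the $N(\bar\theta,\Sigma)$-measure of $A$, and put $\bar q=\max\{q,1/M\}$. The variables $y_i=\Pr(\bar\theta+Z_iu_1\in A\mid Z_i)$ are i.i.d. with mean $q$. If $\bar y_n$ is the average of the first $n$, then

$$\mathbb E\chi_A(\Theta^n)=\mathbb E(1-\bar y_n)^M,\qquad\mathbb E\chi_A(\Theta^\infty)=(1-q)^M.$$

The moment $\mathbb Ey_1^L$ is the probability that $\bar\theta+Z_1u\in A$ for each of $L$ independent copies $u$ of $u_1$. By Hoeffding's inequality, their pairwise inner products are at most $L^{-2}$ in absolute value, except with probability $L^2e^{-L^3/2}\le M^{-L}$. Their Gram matrix is then at most $(1+1/L)I$. The Gaussian Hölder inequality and $M\le e^L$ give

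$$\mathbb Ey_1^L\le q^{L^2/(L+1)}+M^{-L}\le\bar q^{L-1}+\bar q^L\le(4\bar q)^L.$$

Symmetrization, followed by the Khintchine and Minkowski inequalities, now yields for $n\ge L^3$

$$\big(\mathbb E|\bar y_n-q|^L\big)^{1/L}\le2\sqrt{L/n}\,\big(\mathbb Ey_1^L\big)^{1/L}\le8\bar q/L.$$

If $Mq>2L$, then $\Pr(\bar y_n<q/2)\le(16/L)^L\le e^{-L}$ and $(1-q/2)^M\le e^{-L}$. So $P_A=0$ satisfies (12).

If $Mq\le2L$, expand $(1-y)^M$ about $q$ to degree $L-1$. Its $L$-th derivative on $[0,1]$ is at most $M^L$ in absolute value. The expected absolute remainder at $\bar y_n$ is therefore at most

$$(8M\bar q/L)^L/L!\le16^L/L!\le e^{-L}.$$

For $1\le j<L$, the moment $\mathbb E(\bar y_n-q)^j$ is a polynomial in $1/n$ of degree at most $j$ with no constant term. Indeed, after expanding the power, only terms in which every index repeats survive. Each such pattern has $t\le j/2$ distinct indices and carries the factor $n(n-1)\cdots(n-t+1)/n^j$. The expected Taylor polynomial is thus a polynomial $P_A(1/n)$ with $P_A(0)=(1-q)^M$. This proves (12).

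**Step 4: extrapolation.** The coefficients of $P_A$ are measurable and bounded in terms of $L$ and $M$, so we may set $P=\mathbb E\int P_{A_\xi}\,\nu(d\xi)$. By (10) and (12),

$$|\mathbb EJ(\Theta^n)^\alpha-P(1/n)|\le2\qquad(L^3\le n\le\infty).$$

Let $S$ be the maximum of $|P|$ on $[0,L^{-3}]$. Every point of this interval is within $L^{-6}$ of some $1/n$ with $L^3\le n\le L^6$. By (11) and Markov's inequality for polynomials,

$$S\le b^\alpha+4+2L^5S\cdot L^{-6}.$$

Hence $S\le2b^\alpha+8$, and $\mathbb EJ(\Theta^\infty)^\alpha\le12b^\alpha$. We conclude that

$$\Pr\big(J(\Theta^\infty)>100b\big)\le12\cdot100^{-\alpha}\le e^{-\alpha}\le\frac{\delta}{4T}.\qquad\square$$
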